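# Task Dispatch through Harmonic Pricing: A Sharp Profit Bound under Second-Moment Assumptions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the online dispatch of tasks to $n$ heterogeneous processors with load limits, to maximize profit over a known time interval. Sundar and Liang bound the relative loss of their training-based algorithm by about $3\epsilon$ when the offline optimum is at least $n\ln(n^2/\epsilon)/\epsilon^3$ times the largest task profit. We propose Task Dispatch through Harmonic Pricing (TDHP). If the optimum is at least $nk$ times the largest task profit, with $k\ge500$, its expected relative loss is at most $(\frac{\ln k}{2\pi}+5)/\sqrt k$. This holds for every fixed task set whose arrival times are uniform and only pairwise independent. More generally, it holds against any offline schedule that feeds each processor at a constant feasible mean rate with at most Poisson variance, however the rest of the input is chosen. In this general model, for large $n$ and $k$, both the logarithm and the constant $1/(2\pi)$ are optimal. A variant attains the same bound from fully-completed tasks alone.**

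## I. Introduction

A cloud service provider must place each task on a processor before it knows what will arrive later. Sundar and Liang [1] address this problem with Task Dispatch through Online Training (TDOT), which learns processor prices from an initial sample. Their main theorem assumes

$$\mathrm{OPT}/c_{\max}\ \ge\ n\ln(n^2/\epsilon)/\epsilon^3, \tag{1}$$

where $n$ bounds the number of processors. For Poisson arrivals at a high rate, it gives a profit of about $(1-3\epsilon)\mathrm{OPT}$, counting partially-completed tasks. We read $c_{\max}$ as a bound on the profit of one task, which agrees with [1] when processing times are scaled to at most one.

Under a fully random arrival order, the best order of loss in terms of capacity is already known [4]. Full randomness is a strong requirement, however. We improve the bound of [1] while replacing that requirement with a condition on means and variances, and we find the exact leading term of the optimal loss under this condition. Our contributions are the following.

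- We propose TDHP, which solves no linear program and does not need the arrival rate. If $\mathrm{OPT}/c_{\max}\ge nk$ with $k\ge500$, it loses at most a fraction $(\frac{\ln k}{2\pi}+5)/\sqrt k$ in expectation, even when the uniform arrival times are only pairwise independent. Under (1), the loss falls from about $3\epsilon$ to $O(\epsilon^{3/2}\sqrt{\ln(1/\epsilon)})$.
- The guarantee, relative to the original optimum, survives an adversary who sees all arrival times and then adds tasks or processing options of bounded size. It also holds without partial-task profit.
- Against this adversary, with sufficiently many processors, every online algorithm loses a fraction $(\ln k-O(\ln\ln k))/(2\pi\sqrt k)$. In this model, the threshold on $\mathrm{OPT}/(nc_{\max})$ for ratio $1-\epsilon$ is therefore $(1+o(1))\ln^2(1/\epsilon)/(\pi\epsilon)^2$.

## II. Related Work

The dispatch problem is equivalent to AdWords [2], and TDOT follows the training method of Devanur and Hayes [3]. When each capacity is at least $k$ times the largest request, Kesselheim et al. [4] obtain the order-optimal ratio $1-O(1/\sqrt k)$ in random order. For i.i.d. requests, Devanur et al. [5] obtain $1-1/\sqrt{2\pi k}$, given some parameters of the distribution. We do not improve these rates in their own models.

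Several works relax the input model. Balseiro et al. [6] treat ergodic, periodic and corrupted inputs. Ghuge et al. [7] tolerate outliers or augmented values when the underlying requests are randomly ordered or independent. Braverman et al. [8], [9] compete with experts whose spending is nearly even. The single-resource regret in [8] grows as the square root of an earth mover's distance. That distance has order $k^{3/2}$ for $k$ random arrivals, which gives a relative loss of order $k^{-1/4}$. Limited independence has also been studied for prophet and secretary problems [10]. We know of no published loss bound of order $k^{-1/2+o(1)}$, independent of $n$, for AdWords under pairwise independence.

Our proofs use several existing ideas. Comparing greedy decisions with a hypothetical schedule is standard [5], [7]. Dual updates with convolution filters appear in [11], and Lemma 3 is an energy argument of the kind used for passive systems in control. The factor $(\ln k)/\pi$ comes from triangular truncation of the Hilbert matrix [12], [13], the phenomenon behind the Rademacher–Menshov theorem. Random nested eligibility sets go back to [14]. Our contribution is the harmonic price rule, its sharp analysis, and the matching instance.

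## III. System Model and Problem Statement

### A. Cloud Processors and Profit

We index the processors of all servers by $i=1,\dots,n$. Processor $i$ has load limit $L_i>0$ and earns $p_i>0$ per unit time. Finitely many tasks arrive in a known interval $(0,T]$. Task $j$ arrives at time $\tau_j$, reveals its processing times $t_{ji}\ge0$, and must be dispatched or discarded at once.

Put $b_{ji}=p_it_{ji}$ and $B_i=p_iL_i$. A *schedule* is an array $x$ with

$$x_{ji}\ge0,\qquad \sum_i x_{ji}\le1 .$$

As in [1], OPT is the maximum of $\sum_{j,i}b_{ji}x_{ji}$ over schedules with $\sum_jb_{ji}x_{ji}\le B_i$ for all $i$. With partial-task profit, a schedule earns $\sum_i\min\{B_i,\sum_jb_{ji}x_{ji}\}$.

TABLE I: Notations

| Notation | Description |
|---|---|
| $b_{ji}$ | profit of task $j$ on processor $i$ |
| $B_i$ | largest total profit of processor $i$ |
| $c_i$ | bound on task profit and burstiness at processor $i$ |
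| $R_i$, $R$ | mean reference profit at processor $i$, and in total |
| $k$ | algorithm parameter and number of time slots |

### B. Online Task Arrival

**Assumption 1.** *There are a reference schedule $x$, which may depend on the whole input, and constants $R_i\in[0,B_i]$ and $c_i$ with the following properties. Always $b_{ji}\le c_i$. For every $i$ and every step function $\phi$ on $(0,T]$, the sum $X_i(\phi)=\sum_j\phi(\tau_j)b_{ji}x_{ji}$ satisfies*

$$\mathbb E X_i(\phi)=\frac{R_i}{T}\int_0^T\phi,\qquad \operatorname{Var}X_i(\phi)\le\frac{c_iR_i}{T}\int_0^T\phi^2 .$$

The variance bound is that of a Poisson stream of tasks of profit $c_i$. Our benchmark is $R=\sum_iR_i$. Corollary 1 shows that we can take $R=\mathrm{OPT}$ under pairwise independent arrivals. The controller does not know $x$, $R_i$ or $c_i$.

## IV. Task Dispatch through Harmonic Pricing

### A. Online Scheduling with Partial-Task Profit Taking

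TDHP has one integer parameter $k\ge500$. It divides $(0,T]$ into $k$ equal slots and measures tasks by their normalized sizes $\beta_{ji}=kb_{ji}/B_i$. In these units each processor has capacity $k$, or one unit per slot. Define

$$\kappa=\frac{2\sqrt k}{\pi},\qquad h=2\kappa,\qquad a_r=\kappa\Big(\frac1{r+1/2}+\frac1k\Big)\quad(r\ge0),$$

and let $w_0=a_0+2h$ and $w_r=a_r$ for $r\ge1$. Each processor has a price $u_{i,s}$ after slot $s$, starting from $u_{i,0}=1/2$.

*1) Dispatch:* Suppose task $j$ arrives in slot $s$, and processor $i$ has so far received normalized work $A$ in this slot. The processor quotes

$$q_{ji}=u_{i,s-1}+(A+\beta_{ji})/h .$$

The task goes to a processor maximizing $(1-q_{ji})b_{ji}$ if the maximum is positive, and is discarded otherwise. Work sent beyond a load limit is not executed and earns nothing, but it still counts in the prices.

*2) Price update:* We omit the index $i$. Let $A_s$ be the normalized work received in slot $s$. Set $u_s=\frac12+f_s$, where $f_0=0$ and

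$$f_s=\max\Big\{-\frac12,\ \frac1{w_0}\Big(A_s-1+\sum_{r=1}^{s-1}(w_{r-1}-w_r)f_{s-r}\Big)\Big\}. \tag{2}$$

For $v\in\mathbb R^k$, write $v_0=0$ and $z_s(v)=\sum_{r=0}^{s-1}w_rv_{s-r}$. Let $\Delta$ denote the backward difference in $s$. Then (2) says that

$$\Delta z_s(f)=A_s-1+\mu_s,\qquad \mu_s\ge0,\quad u_s\ge0,\quad \mu_su_s=0. \tag{3}$$

Thus the backlog of a processor is a harmonically weighted sum of its past price deviations.

### B. Performance Bound Analysis

Let $S$ be the profit of TDHP. For a given processor, put $\gamma=kc_i/B_i$. Let $X_s$ be the sum of $\beta_{ji}x_{ji}$ over the tasks of slot $s$. Our first lemma separates the processors.

**Lemma 1.** *On every input, $S\ge\sum_i(B_i/k)F_i$, where for each processor*

$$F=\sum_{s=1}^k\Big[X_s+u_{s-1}(A_s-X_s)+\frac{A_s^2}{4h}-\frac{X_s^2+\gamma X_s}{h}\Big]-\Big(\sum_sA_s-k\Big)^+ .$$

*Proof.* Let $\hat x$ be the schedule of TDHP. The dispatch rule gives $\sum(1-q_{ji})b_{ji}\hat x_{ji}\ge\sum(1-q_{ji})b_{ji}x_{ji}$, that is,

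$$\sum_{j,i} b_{ji}\hat x_{ji}\ \ge\ \sum_i\frac{B_i}{k}\sum_j\beta_{ji}\big[x_{ji}+q_{ji}(\hat x_{ji}-x_{ji})\big].$$

For one processor and the tasks of slot $s$, we have

$$\sum_jq_{ji}\beta_{ji}\hat x_{ji}\ge u_{s-1}A_s+\frac{A_s^2}{2h},\qquad \sum_jq_{ji}\beta_{ji}x_{ji}\le\Big(u_{s-1}+\frac{A_s+\gamma}{h}\Big)X_s .$$

Apply $A_sX_s\le A_s^2/4+X_s^2$ and subtract the work that exceeds each load limit. ∎

We next introduce a quadratic form that measures price movement. Let $y_s=w_{k-s}$ for $1\le s\le k$, so that $z_k(v)=y^\top v$. Put $K=\sum_sy_s$ and $K_0=K-\kappa/2$. Since $\sum_{r=0}^{k-1}(r+\frac12)^{-1}\le2+\ln k$ and $k\ge500$,

$$K\le\kappa(\ln k+7)\le 2k/5 . \tag{4}$$

Define symmetric matrices $Q$ and $\Pi$ by

$$v^\top Qv=\sum_{s=1}^k\big[v_s\Delta z_s(v)-h(\Delta v_s)^2\big],\qquad \Pi=Q-\frac{yy^\top}{2K_0}.$$

**Lemma 2.** *The matrix $\Pi$ is positive definite, and*

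$$\operatorname{tr}\Pi^{-1}\le\frac k\kappa\Big(\frac{2\ln k}{\pi^2}+4.6\Big).$$

*Proof.* The terms of $v^\top Qv$ that contain $h$ telescope to $hv_k^2$. Hence $Q_{ss}=a_0+h\mathbf 1_{\{s=k\}}$. The entries at distance $r\ge1$ from the diagonal are

$$-\frac{a_{r-1}-a_r}{2}=-\frac{\kappa}{2(r^2-1/4)} .$$

The row sums are therefore $(Q\mathbf 1)_s=(a_{s-1}+y_s)/2$. Because the off-diagonal entries are negative,

$$v^\top Qv=\sum_s(Q\mathbf 1)_sv_s^2+\sum_{s<s'}|Q_{ss'}|(v_s-v_{s'})^2\ \ge\ \sum_s\frac{a_{s-1}+y_s}{2}v_s^2 .$$

So $Q$ is positive definite. Using $1/y_s+1/a_{s-1}\le k/\kappa$, we also get

$$y^\top Q^{-1}y\le\sum_s\frac{2y_s^2}{a_{s-1}+y_s}=2K-2\sum_s\Big(\frac1{y_s}+\frac1{a_{s-1}}\Big)^{-1}\le 2K_0-\kappa .$$

It follows that $\Pi$ is positive definite, and the Sherman–Morrison formula gives

$$\operatorname{tr}\Pi^{-1}\le\operatorname{tr}Q^{-1}+\|Q^{-1}y\|^2/\kappa .$$

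A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Since $0\le y\le2Q\mathbf 1$, every entry of $Q^{-1}y$ lies in $[0,2]$. The last term is thus at most $4k/\kappa$.

It remains to bound $\operatorname{tr}Q^{-1}$. Let $\hat v(\theta)=\sum_sv_se^{\mathrm is\theta}$. The Fourier series $\pi|\sin(\theta/2)|=2-\sum_{r\ge1}\cos(r\theta)/(r^2-\frac14)$ shows that

$$v^\top Qv=hv_k^2+\frac{\kappa}{2\pi}\int_{-\pi}^{\pi}\Big(\pi\Big|\sin\frac\theta2\Big|+\frac1k\Big)|\hat v(\theta)|^2d\theta .$$

We have $|v_s|\le\frac1{2\pi}\int|\hat v|$ and $(Q^{-1})_{ss}=\max_{v\ne0}v_s^2/(v^\top Qv)$. Applying the Cauchy–Schwarz inequality and then splitting the integral at $1/k$ gives

$$\kappa(Q^{-1})_{ss}\le\frac1\pi\int_0^\pi\frac{d\theta}{\pi\sin(\theta/2)+1/k}\le\frac1\pi+\frac2{\pi^2}\ln\cot\frac1{4k}\le\frac{2\ln k}{\pi^2}+0.6 .$$

Summing over $s$ completes the proof. ∎

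The next lemma shows that price movement produces a surplus. Its error term is proportional to the utilization $\rho$, so lightly used processors cost little. Let $\bar u$, $\bar f$ and $\bar\mu$ be the deterministic sequences given by (2) and (3) when every $A_s$ is zero.

**Lemma 3.** *For $\rho\in[0,1]$, let*

$$J(\rho)=\sum_{s=1}^k\Big[u_{s-1}(A_s-\rho)+\frac{A_s^2}{4h}\Big]-\Big(\sum_sA_s-k\Big)^+$$

*and $v_s=u_s-\rho/2-(1-\rho)\bar u_s$. Then, on every input,*

$$J(\rho)\ge v^\top\Pi v-\rho\Big(\frac K8+\frac k{4h}\Big).$$

*Proof.* Summing (3) gives $\sum_sA_s-k\le y^\top f$. For any sequence $g$ and any real $a$, we also have

$$g_{s-1}a+\frac{a^2}{4h}\ge g_sa-h(\Delta g_s)^2 . \tag{5}$$

*Case $\rho=1$.* Use $A_s^2\ge(A_s-1)^2-1$, and apply (5) with $g=u$ and $a=A_s-1$. By (3), $u_s(A_s-1)=(f_s+\frac12)\Delta z_s(f)$. Therefore

$$J(1)\ge f^\top Qf+\frac{y^\top f}{2}-(y^\top f)^+-\frac k{4h}\ \ge\ f^\top\Pi f-\frac K8-\frac k{4h}.$$

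The last step uses $|z|/2\le z^2/(2K_0)+K_0/8$ and $K_0\le K$.

*Case $\rho=0$.* We first show that $y^\top\bar u\le\kappa/4$. Extend $\bar f$ by zero to $s\le0$. The coefficients $w_{r-1}-w_r$ are nonnegative and $\bar f_1\le0$, so induction in (2) shows that $\bar f$ is nonincreasing. In particular $\bar u_s\le1/2$.

If $\bar u_s>0$, then $\bar\mu_1=\dots=\bar\mu_s=0$, so $-s=z_s(\bar f)\ge-K/2$. By (4), this forces $s\le k/5$, and hence $y_s\le9\kappa/(4k)$. Thus $y^\top\bar u\le9\kappa/40\le\kappa/4$.

Now put $e=u-\bar u=f-\bar f$. By (3),

$$\Delta z_s(e)=A_s+\mu_s-\bar\mu_s,\qquad e_s(\mu_s-\bar\mu_s)=-u_s\bar\mu_s-\bar u_s\mu_s\le0 .$$

Hence $e_sA_s\ge e_s\Delta z_s(e)$. Since $u_{s-1}\ge e_{s-1}$, inequality (5) with $g=e$ and $a=A_s$ gives

$$\sum_s\Big[u_{s-1}A_s+\frac{A_s^2}{4h}\Big]\ge e^\top Qe .$$

Moreover,

$$\sum_sA_s-k\le y^\top e+y^\top\bar u-\frac K2\le y^\top e-\frac{K_0}2\le\frac{(y^\top e)^2}{2K_0}.$$

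The right side is nonnegative, so $J(0)\ge e^\top\Pi e$.

*General $\rho$.* We have $J(\rho)=\rho J(1)+(1-\rho)J(0)$ and $v=\rho f+(1-\rho)e$. The claim follows from the convexity of $v\mapsto v^\top\Pi v$. ∎

We can now prove the main theorem.

**Theorem 1.** *Let $k\ge500$ be an integer and let Assumption 1 hold. Suppose that either (a) $R\ge k\sum_ic_i$, or (b) $B_i\ge kc_i$ for all $i$. Then*

$$\mathbb E S\ \ge\ \Big(1-\frac{\ln k}{2\pi\sqrt k}-\frac5{\sqrt k}\Big)R .$$

*Proof.* Fix a processor, and let $\rho=R_i/B_i$ and $W_s=X_s-\rho$. Assumption 1, applied to functions that are constant on slots, gives

$$\mathbb EW=0,\qquad \mathbb E[WW^\top]\preceq\gamma\rho I .$$

Take $v$ from Lemma 3 and let $W'=(W_2,\dots,W_k,0)^\top$. The sequence $m=u-v$ is deterministic, and $v_0=0$. Hence

$$F=\sum_sX_s+J(\rho)-v^\top W'-\sum_sm_{s-1}W_s-\frac1h\sum_s(X_s^2+\gamma X_s).$$

However $v$ depends on the input, completing the square gives

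$$v^\top\Pi v-v^\top W'\ge-\tfrac14W'^\top\Pi^{-1}W' .$$

The right side has expectation at least $-\frac14\gamma\rho\operatorname{tr}\Pi^{-1}$. The sum involving $m$ has mean zero, and $\mathbb E(X_s^2+\gamma X_s)\le\rho(1+2\gamma)$. Lemmas 2 and 3, together with (4), now give

$$\begin{aligned}\mathbb EF&\ge\rho\Big[k-\frac K8-\frac{5k}{4h}-\gamma\Big(\frac{2k}h+\frac14\operatorname{tr}\Pi^{-1}\Big)\Big]\\&\ge\rho\Big[k-\sqrt k\Big(\frac{\ln k}{4\pi}+1.54\Big)-\gamma\sqrt k\Big(\frac{\ln k}{4\pi}+3.38\Big)\Big].\end{aligned}$$

Under (a), $\sum_iR_i\gamma_i\le k\sum_ic_i\le R$. Under (b), every $\gamma_i\le1$, so again $\sum_iR_i\gamma_i\le R$. Summing over processors by Lemma 1 yields

$$\mathbb ES\ge\Big(1-\frac{\ln k}{2\pi\sqrt k}-\frac{4.92}{\sqrt k}\Big)R, \tag{6}$$

which proves the theorem. ∎

**Corollary 1.** *Fix any task set with $b_{ji}\le c_{\max}$, and let its arrival times be uniform on $(0,T]$ and pairwise independent. Let $k\ge500$. If $\mathrm{OPT}/c_{\max}\ge nk$, or if $t_{ji}\le L_i/k$ for all $j,i$, then the bound of Theorem 1 holds with $R=\mathrm{OPT}$.*

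*Proof.* Choose an optimal schedule $x$ before the times are drawn, and put $R_i=\sum_jb_{ji}x_{ji}$. Take $c_i=c_{\max}$ in the first case and $c_i=B_i/k$ in the second. Uniformity gives the required mean. Pairwise independence gives

$$\operatorname{Var}X_i(\phi)=\sum_j(b_{ji}x_{ji})^2\operatorname{Var}\phi(\tau_j)\le\frac{c_iR_i}{T}\int_0^T\phi^2 .$$

So Assumption 1 holds. ∎

Conditioning on the task set shows that Corollary 1 covers Poisson arrivals of i.i.d. tasks. For example, take $\epsilon=0.15$ and $n\ge2$. Then (1) permits $k=972$, and TDHP earns at least $0.80\,\mathrm{OPT}$ in expectation. The example in [1] gives $0.5\,\mathrm{OPT}$ for this $\epsilon$.

**Remark 1.** *The moment conditions involve only the pairs with $x_{ji}>0$. An adversary may therefore see all arrival times, change the other processing times, and insert new tasks, provided that $b_{ji}\le c_i$ still holds. The guarantee relative to the original optimum is unchanged.*

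### C. Complexity Analysis

Each dispatch takes $O(n)$ arithmetic operations, and each update (2) takes $O(k)$. For $M$ tasks, the total is $O(nM+nk^2)$.

## V. Modified Algorithm Without Partial-Task Profit Taking

The whole-task variant, TDHP-W, makes the same selections and price updates as TDHP. It executes a task only if the whole task fits on the selected processor. A task that does not fit is dropped, but still counts in $A_s$.

**Corollary 2.** *Theorem 1 and Corollary 1 also hold for TDHP-W.*

*Proof.* A processor that drops no task earns the same as under TDHP. Any other processor earns more than $B_i-c_i$, compared with at most $B_i$ under TDHP. Under (a), the total decrease is at most $\sum_ic_i\le R/k$. Under (b), the profit is at least $(1-1/k)S$. Since $1/k\le0.05/\sqrt k$, the claim follows from (6). ∎

## VI. Optimality of the Performance Bound

We now show that the leading loss term in Theorem 1 cannot be reduced. We first construct the arrivals for one processor, together with signs that gradually reveal information about them.

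**Lemma 4.** *For large $k$, there are an integer $N$, random signs $\zeta_1,\dots,\zeta_N$, and $k$ pairwise independent uniform times in $(0,T]$ with the following property. Let $X_s$ count the times in the $s$-th of $N$ equal slots, and let $Z=\sum_s\mathbb E[X_s\mid\zeta_1,\dots,\zeta_s]$. Then*

$$\mathbb E(k-Z)^+\ge\frac{\sqrt k}{2\pi}\big(\ln k-O(\ln\ln k)\big).$$

*Proof.* Put $\ell=\ln k$ and $\eta=1/\ell$. Let $N$ be the largest power of two not exceeding $k/\ell^4$. Put $d=k/N\ge\ell^4$ and $N'=(1+\eta)N$.

*Step 1: A bounded martingale.* Let $Y_0=0$. Given the past, draw $\zeta_r\in\{-1,1\}$ with mean $Y_{r-1}$, and set

$$Y_r=Y_{r-1}+\frac{\zeta_r-Y_{r-1}}{\sqrt{N'-r+1}} .$$

Then $|Y_r|<1$, and the conditional variance of $\Delta Y_r$ is $(1-Y_{r-1}^2)/(N'-r+1)$. Induction gives $\mathbb EY_r^2=r/N'$. So the variables $\xi_r=\sqrt{N'}\,\Delta Y_r$ are orthonormal martingale differences, and $|\xi_r|\le2\sqrt{1+\ell}$.

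*Step 2: Slot counts.* Let $H$ be the $N\times N$ matrix

$$H_{sr}=\frac1{\pi(s-r+1/2)}=\frac{-\mathrm i}{2\pi}\int_0^{2\pi}e^{\mathrm i(s-r+1/2)\theta}d\theta .$$

The integral form, the Cauchy–Schwarz inequality and Parseval's identity give $\|H\|\le1$. The absolute row sums of $H$ are $O(\ell)$. With $\Gamma=I-\mathbf 1\mathbf 1^\top/N$, define

$$V=d\mathbf 1+\sqrt{d-1}\;\Gamma H\xi .$$

The entries of $V$ sum to $k$ and equal $d+O(\sqrt d\,\ell^{3/2})$, so they exceed $2$ for large $k$. Also $\operatorname{Cov}V\preceq(d-1)\Gamma$.

Given $\zeta$, round each partial sum of $V$ to an adjacent integer, independently and without bias. The differences of the rounded sums form a nonnegative integer vector $X'$ with total $k$ and $\mathbb E[X'\mid\zeta]=V$. For any $\phi\in\mathbb R^N$, rounding adds at most

$$\tfrac14\sum_{s<N}(\phi_s-\phi_{s+1})^2\le\phi^\top\Gamma\phi$$

to the variance of $\phi^\top X'$. Hence $\Sigma=d\Gamma-\operatorname{Cov}X'$ is positive semidefinite, with $\Sigma\mathbf 1=0$ and $\Sigma_{ss}\le d$.

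Place $k$ labeled tasks in slots uniformly at random, subject to the counts $X'$. Two given tasks fall in slots $s$ and $s'$ with probability

$$\frac{\mathbb E[X'_sX'_{s'}]-d\mathbf 1_{\{s=s'\}}}{k(k-1)}=\frac1{N^2}-\frac{\Sigma_{ss'}}{k(k-1)} . \tag{7}$$

*Step 3: Exact pairwise independence.* Let $U$ be a $\pm1$ Hadamard matrix of order $N$. By Hoeffding's inequality and a union bound, some diagonal sign matrix $D$ makes every entry of $\Sigma^{1/2}DU$ at most $\sqrt{2d\ln(4N^2)}$ in absolute value. Let $G$ be a uniformly random column of this matrix times a fair sign, drawn independently of Steps 1 and 2. Then $\mathbb EG=0$, $\operatorname{Cov}G=\Sigma$ and $\mathbf 1^\top G=0$. Define

$$\nu=\frac{\mathbf 1}N+\sqrt{\frac{1-\eta}{\eta k(k-1)}}\;G .$$

Each entry of the second term is $O(\ell\sqrt d/k)=o(1/N)$, so $\nu$ is a probability vector.

Toss an independent coin. With probability $1-\eta$, use the placement of Step 2. Otherwise, draw the $k$ slots independently from $\nu$. The covariance of $\nu$ cancels the last term of (7), so the slots of any two tasks are independent and uniform. Finally, place each task uniformly and independently within its slot.

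*Step 4: The loss.* The resulting counts satisfy

$$\mathbb E[X\mid\zeta]=d\mathbf 1+(1-\eta)\sqrt{d-1}\;\Gamma H\xi .$$

Since $\mathbb EZ=k$ and $Y$ is a martingale bounded by one,

$$2\,\mathbb E(k-Z)^+=\mathbb E|Z-k|\ge\mathbb E[Y_N(Z-k)]=\sum_s\mathbb E[Y_s(X_s-d)].$$

Orthonormality gives

$$\mathbb E[Y_s(H\xi)_s]=\frac1{\sqrt{N'}}\sum_{r\le s}H_{sr}\ge\frac{\ln s}{\pi\sqrt{N'}} .$$

Replacing $H$ with $\Gamma H$ changes this by at most $\mathbb E|\mathbf 1^\top H\xi|/N\le N^{-1/2}$. Using $\ln N!\ge N\ln N-N$, we obtain

$$2\,\mathbb E(k-Z)^+\ge(1-\eta)\sqrt{(d-1)N}\Big(\frac{\ln N-1}{\pi\sqrt{1+\eta}}-1\Big).$$

The lemma follows because $dN=k$ and $\ln N=\ln k-O(\ln\ln k)$. ∎

**Theorem 2.** *For all large $k$, and all $n$ sufficiently large in terms of $k$, there is a random input satisfying Assumption 1 with $c_i=1$, $B_i=k$ and $R=\mathrm{OPT}=nk$, on which every online algorithm has expected profit at most*

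$$\Big(1-\frac{\ln k-O(\ln\ln k)}{2\pi\sqrt k}\Big)\mathrm{OPT}.$$

*The arrival times are uniform and pairwise independent, and the processing times are correlated with them. The algorithm may randomize, split tasks, take partial profit, and know the input distribution.*

*Proof.* Set $p_i=1$ and $L_i=k$. Give each processor $i$ an independent copy of the construction in Lemma 4, with signs $\zeta^i$, counts $X^i$, and $k$ tasks that it owns. A task of $i$ in slot $s$ has processing time $1$ on every processor whose first $s$ signs agree with those of $i$. It has processing time $0$, and so no profit, elsewhere. Owners are not revealed.

Sending each task to its owner earns $nk$, which is optimal. This schedule satisfies Assumption 1 by the calculation in Corollary 1.

Fix $\sigma\in\{-1,1\}^N$. Let $n_\sigma$ count the processors with $\zeta^i=\sigma$. Let $C_s$ be the set of processors whose first $s$ signs agree with those of $\sigma$. Condition on the algorithm's random seed, on $n_\sigma$, on the first $s$ signs of every processor, and on the input seen through slot $s$. These data determine all decisions in slot $s$.

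Exchanging the copies of two processors in $C_s$ preserves both the input law and the conditioning data. Each member of $C_s$ therefore has $\zeta^i=\sigma$ with conditional probability $n_\sigma/|C_s|$.

In slot $s$, the set $C_s$ receives at most $\sum_{i\in C_s}X_s^i$ work. So the expected total work on processors with signs $\sigma$ is at most

$$\sum_s\mathbb E\Big[\frac{n_\sigma}{|C_s|}\sum_{i\in C_s}X^i_s\Big],$$

where an empty set contributes zero. By the law of large numbers and bounded convergence, this equals $n\Pr(\zeta=\sigma)Z(\sigma)+o(n)$ as $n\to\infty$. Here $Z(\sigma)$ is the value of $Z$ on $\{\zeta=\sigma\}$, and the error does not depend on the algorithm.

The expected profit of these processors is also at most $k\,\mathbb En_\sigma=nk\Pr(\zeta=\sigma)$. Summing the smaller of the two bounds over $\sigma$ gives

$$n\,\mathbb E\min\{k,Z\}+o(n)=nk-n\,\mathbb E(k-Z)^++o(n).$$

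Lemma 4 completes the proof. ∎

**Corollary 3.** *Let $k^*(\epsilon)$ be the least $k$ for which some online algorithm earns at least $(1-\epsilon)R$ in expectation, for every $n$ and every input satisfying Assumption 1 with $R\ge k\sum_ic_i$. As $\epsilon\to0$,*

$$k^*(\epsilon)=(1+o(1))\,\frac{\ln^2(1/\epsilon)}{\pi^2\epsilon^2}.$$

*Proof.* Fix $\alpha>0$ and take $k=\lfloor\alpha\ln^2(1/\epsilon)/(\pi\epsilon)^2\rfloor$. The relative losses in Theorems 1 and 2 are then both $(1+o(1))\epsilon/\sqrt\alpha$. For small $\epsilon$, this $k$ suffices if $\alpha>1$. If $\alpha<1$, it fails, and so does every smaller $k$. ∎

## VII. Conclusion

TDHP improves the profit bound of TDOT for Poisson arrivals and extends it to inputs that satisfy only a second-moment condition. The bound needs neither the arrival rate nor profit from partially-completed tasks. Under Assumption 1, the optimal worst-case relative loss is $(1+o(1))\ln k/(2\pi\sqrt k)$, and TDHP attains it.

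Our lower bound uses processing options that depend on the arrival times. Whether the logarithm can be removed when the entire task set is fixed before the pairwise independent times are drawn remains open.

## References

[1] S. Sundar and B. Liang, "Task dispatch through online training for profit maximization at the cloud," in *Proc. IEEE INFOCOM Workshops*, 2019.

[2] A. Mehta, A. Saberi, U. Vazirani, and V. Vazirani, "AdWords and generalized online matching," *Journal of the ACM*, vol. 54, no. 5, 2007.

[3] N. R. Devanur and T. P. Hayes, "The adwords problem: Online keyword matching with budgeted bidders under random permutations," in *Proc. ACM EC*, 2009.

[4] T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking, "Primal beats dual on online packing LPs in the random-order model," in *Proc. ACM STOC*, 2014.

[5] N. R. Devanur, B. Sivan, and Y. Azar, "Asymptotically optimal algorithm for stochastic adwords," in *Proc. ACM EC*, 2012.

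[6] S. Balseiro, H. Lu, and V. Mirrokni, "The best of many worlds: Dual mirror descent for online allocation problems," *Operations Research*, vol. 71, no. 1, 2023.

[7] R. Ghuge, S. Singla, and Y. Wang, "Single-sample and robust online resource allocation," arXiv:2505.02963, 2025.

[8] M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue, "A new benchmark for online learning with budget-balancing constraints," arXiv:2503.14796, 2025.

[9] M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue, "Optimally pacing budget spending and learning," arXiv:2610.11074, 2026.

[10] S. Abdallah and D. Wajc, "Price of ignorance in pairwise-independent prophet inequalities," arXiv:2612.01408, 2026.

[11] S. Balseiro, H. Lu, V. Mirrokni, and B. Sivan, "Analysis of dual-based PID controllers through convolutional mirror descent," arXiv preprint, 2022.

[12] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Mathematica*, vol. 34, 1970.

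[13] J. R. Angelos, C. C. Cowen, and S. K. Narayan, "Triangular truncation and finding the norm of a Hadamard multiplier," *Linear Algebra and its Applications*, vol. 170, 1992.

[14] R. M. Karp, U. V. Vazirani, and V. V. Vazirani, "An optimal algorithm for on-line bipartite matching," in *Proc. ACM STOC*, 1990.
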